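# Local Safe and Stable Control of Uncertain Linear Networks: A Tight Observation Radius for Convex State-Wise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized safe multi-agent reinforcement learning presumes that agents who observe only a neighborhood can satisfy hard constraints at every step. We determine how large this neighborhood must be for networks with uncertain, time-varying linear dynamics and convex constraints, both with bounded couplings between neighbors. Suppose that some centralized controller, which may rest at the goal, keeps $N$ agents bounded and safe with margin $\varepsilon$. We prove that a memoryless, piecewise-linear policy of observation radius $O(\varepsilon^{-3/2}\log N)$ is then safe from all the same states. This policy is also input-to-state stable, and local barrier and Lyapunov functions certify both properties. The graph is arbitrary, and the centralized controller need not be continuous or stabilizing. On graphs with bounded doubling ratio, the factor $\log N$ disappears. Both bounds are tight in the worst case, even against policies that know the entire global past. The factor $\varepsilon^{-3/2}$ is needed on a path of agents of fixed dimension, and the full product is needed on graphs of maximum degree three with agents of growing dimension. The exponent $3/2$ comes from model uncertainty: with known system matrices and a shared past, the worst-case radius is $\Theta(\varepsilon^{-1}\log N)$.

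## 1 Introduction

Safe multi-agent reinforcement learning (MARL) is moving from constraints on expected costs to constraints that hold at every state. The MAS³AC framework (Anonymous, n.d.) gives each agent its own objective, a barrier certificate for safety, and a Lyapunov certificate for input-to-state stability (ISS). Its safety analysis uses the global state, whereas its decentralized implementation uses a neighborhood of tunable size. Its authors find that this size affects safety, and they leave open a bound on the gap between updates based on global and local information.

Behind that gap lies a question that precedes any learning algorithm: does the local policy class contain a safe and stable controller at all? The usual justification for locality is that distant agents have little influence on a discounted value or a quadratic-optimal gain. That argument does not cover hard constraints. A centralized safe controller may depend strongly on distant states, and one violation by one agent at any time counts as failure. Local errors also recur at every step, so they can accumulate.

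We answer the question for uncertain linear networks with convex constraints.

**Contributions**: Assume that a bounded centralized controller that may rest at the goal is safe with margin $\varepsilon$ (Definition 1).

- We convert its state–action pairs into a memoryless safe policy of radius $O(\varepsilon^{-3/2}\log N)$, or $O(\varepsilon^{-3/2})$ under bounded doubling. The policy has local barrier certificates and local ISS Lyapunov certificates, and their conditions hold simultaneously (Theorem 1).
- We prove matching worst-case lower bounds, valid for policies with unlimited memory and one-step-delayed global information (Theorem 2). For such policies and known matrices, the exponent drops from $3/2$ to $1$ (Theorem 3).
- For agents with individual concave objectives, we give a local safety filter. Its one-step max–min performance is within $O(r^{-1}\log N)$ of the centralized filter, once the radius $r$ meets the bound above (Proposition 1).

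## 2 Related Work

**Safe MARL and local certificates**: Qu et al. (2020) and Ying et al. (2023) justify local information through the decay of influence in discounted problems. Li & Azizan (2024) treat state-wise constraints using the global state. MAS³AC and GCBF+ (Zhang et al., 2024) show that suitable certificates imply safety or stability. GCBF+ assumes that the sensing radius is large enough. For our class of systems, we prove that local certificates exist and bound their radius.

**Locality in networked control**: Shin et al. (2022) and Zhou & Matias (2026) obtain exponentially small losses for unconstrained linear-quadratic control on graphs of subexponential growth. Shin et al. leave constrained problems open in their Remark 3.11. Sadraddini & Belta (2017) and Amo Alonso et al. (2021) synthesize constrained controllers when a program with prescribed structure is feasible. Li & Amo Alonso (2023) compute a sufficient locality for a given nominal system, and leave robustness to disturbances for further study. Dall'Anese (2026) approximates centralized safety filters through timescale separation.

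**Local algorithms and other ingredients**: Averaging solutions over overlapping clusters solves static linear and convex programs locally (Kuhn et al., 2010; Floréen et al., 2007; Dinitz & Nazari, 2017). We borrow this idea and the high-girth indistinguishability argument from that literature. Our weights are a quantitative form of Yu's (2000) Property A. Their squared distances add under composition, a classical property of Hellinger distance that resembles advanced composition in differential privacy (Dwork et al., 2010). We also use vertex interpolation (Gutman & Cwikel, 1986), set-induced Lyapunov functions (Blanchini, 1994), and the treatment of localization errors as disturbances (Matni et al., 2017).

**Challenges**: A static program is solved once. A memoryless controller must average again at every step, starting from a state produced by earlier averages. We construct an invariant set that absorbs this repeated error, and a system that forces the error to accumulate at the same rate. To our knowledge, no earlier result bounds the radius needed to retain the safe region of an arbitrary robust centralized controller.

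## 3 Problem Formulation and Preliminaries

**Networked system**: The agents are the $N\ge2$ vertices of an undirected graph $\mathcal G=(\mathcal N,\mathcal E)$. Let $B(i,r)$ be the set of agents within distance $r$ of $i$, and put
$$\beta_r=\max_i\frac{|B(i,r)|}{|B(i,r/2)|}\le N,\qquad \ell_r=2+\ln\beta_r .$$
The doubling ratio $\beta_r$ is bounded on paths and on grids of fixed dimension.

The state $x^i$ and action $u^i$ of agent $i$ lie in finite-dimensional normed spaces. For $z=(x,u)$, write $|z^i|=\max\{|x^i|,|u^i|\}$, $\|z\|_A=\max_{j\in A}|z^j|$ and $\|z\|=\|z\|_{\mathcal N}$. The goal is $x=0$. Fix $L\ge1$.

**Assumption 1** *The dynamics are*
$$x_{t+1}=F_tz_t+d_t,\qquad (F_t,d_t)\in\mathcal M,\tag{1}$$
*where $\mathcal M$ is a nonempty set of models. For each $(F,d)\in\mathcal M$, the map $F$ is linear, $|(Fz)^i|\le L\|z\|_{B(i,1)}$ for all $i$ and $z$, and $(F,0)\in\mathcal M$.*

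The model is unobserved and may depend arbitrarily on the history and the current action. Thus (1) also covers any nonlinear plant whose transitions lie in this inclusion.

**Assumption 2** *Each safety signal $b^i$ is concave, and $|b^i(z)-b^i(z')|\le L\|z-z'\|_{B(i,1)}$.*

**Safety and information**: A policy is *safe from $x_0$* if $b^i(z_t)\ge0$ for all $i$, all $t$ and all model sequences. For a set $Z$ of state–action pairs, $X(Z)$ denotes its set of states.

**Definition 1** *Let $\varepsilon>0$. A set $Z$ with $0\in Z\subseteq\{\|z\|\le1\}$ is **$\varepsilon$-safe** if every $z\in Z$ satisfies: (1). $b^i(z)\ge\varepsilon$ for all $i$. (2). $Fz+d+e\in X(Z)$ for all $(F,d)\in\mathcal M$ and $\|e\|\le\varepsilon$.*

Consider a centralized controller, possibly history-dependent, that stays in the normalized operating range and keeps slack $\varepsilon$ under an extra disturbance of size $\varepsilon$. The pairs it can visit form such a set, provided that they include $(0,0)$. Taking $z=0$ and $d=0$ shows that $X(Z)$ contains the $\varepsilon$-ball, so $\varepsilon\le1$.

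**Definition 2** *A deterministic policy has **radius $r$ with delayed sharing** if $u_t^i$ depends only on the restriction of $x_t$ to $B(i,r)$ and on $z_0,\dots,z_{t-1}$. It is **memoryless of radius $r$** if $u^i_t$ is a fixed function of that restriction alone.*

Delayed sharing includes controllers with memory that exchange arbitrary messages over $r$ hops per step.

**Problem 1 (Local Safe and Stable Control)** *Given an $\varepsilon$-safe set $Z$, find the radius needed for a policy that is safe from every state of $X(Z)$ and makes (1) ISS.*

## 4 Methodology

### 4.1 Enlarging a Safe Set by Blending

We allow each agent to take its own convex combination of centralized decisions, provided that neighbors use similar coefficients.

**Definition 3** *A **weighting** $a$ assigns to each agent $i$ a nonnegative Euclidean unit vector $a_i$ on a common finite index set. Its **roughness** is $\max_{ij\in\mathcal E}\|a_i-a_j\|_2^2$. The **blend** of a family $(z_k)$ is*
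$$(a\star z_k)^i=\sum_k a_i(k)^2z_k^i .$$
*The set $Z_h$ is the closure of the set of blends of elements of $Z$ with roughness at most $h$.*

**Lemma 1** *Under Assumptions 1 and 2, let $Z$ be $\varepsilon$-safe. Then $Z_h$ is compact and convex, contains $Z$, and satisfies:*

1. *$\lambda Z_h\subseteq Z_{\lambda h}$ for $\lambda\in[0,1]$.*
2. *A blend of elements of $Z_h$ with roughness at most $g$ lies in $Z_{h+g}$.*
3. *If $2L\sqrt h<\varepsilon$, then $Z_h$ is $(\varepsilon-2L\sqrt h)$-safe.*

**Lemma 2** *For every graph and integer $r\ge1$, there is a weighting $f$ indexed by $\mathcal N$, of roughness at most $(16\ell_r/r)^2$, such that $f_i(k)=0$ whenever $\operatorname{dist}(i,k)\ge r$.*

Appendices A.1 and A.2 contain the proofs. The lemmas explain the exponent. The margin tolerates roughness of order $\varepsilon^2$. It also permits a relative shrinkage of order $\varepsilon$ per step, which removes roughness of order $\varepsilon^3$. Acting locally adds roughness of order $(\ell_r/r)^2$ per step. These balance at $r\asymp\varepsilon^{-3/2}\ell_r$.

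### 4.2 State-Wise Safety and Stability via Local Certificates

**Theorem 1** *Under Assumptions 1 and 2, let $Z$ be $\varepsilon$-safe, and let $r$ be an integer with*
$$r\ge400\,(L/\varepsilon)^{3/2}\,\ell_r.\tag{2}$$
*There are a continuous, piecewise-linear, memoryless policy $\pi$ of radius $2r$ and convex piecewise-linear functions $V^i$, each depending only on the states in $B(i,r)$, with the following properties. Write $\mathcal S=\{x:\max_iV^i(x)\le1\}$, and let $x^+=F(x,\pi(x))+d$ for any $(F,d)\in\mathcal M$.*

1. ***Coverage:*** *$X(Z)\subseteq\mathcal S$, and $\frac89\|x\|_{B(i,r)}\le V^i(x)\le\varepsilon^{-1}\|x\|_{B(i,r)}$.*
2. ***Safety:*** *If $x\in\mathcal S$, then $b^i(x,\pi(x))\ge\varepsilon/2$ for all $i$, and $x^+\in\mathcal S$.*
3. ***Stability:*** *For all $x$ and $i$,*
$$V^i(x^+)\le\Big(1-\frac\varepsilon4\Big)\max_{j\in B(i,2r)}V^j(x)+\frac1\varepsilon\|d\|_{B(i,r)}.\tag{3}$$
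*Consequently, $\|x_t\|\le2\varepsilon^{-1}(1-\varepsilon/4)^t\|x_0\|+5\varepsilon^{-2}\sup_s\|d_s\|$.*

Appendix A.3 contains the proof. Each agent completes its observation to a global safe state–action pair, and the network plays the blend of these completions. The construction uses only $Z$, $\mathcal G$, $r$, $\varepsilon$ and $L$. It never consults $\mathcal M$ or the functions $b^i$.

**Remark 1** *The functions $1-V^i$ are local barrier certificates, since the set where all are nonnegative is safe and invariant. Inequality (3) is a small-gain condition involving one scalar from each nearby agent. Theorem 1 is therefore a converse theorem for certificate-based methods, with certificates that take neighborhoods as input. For these certificates, the safety and stability conditions never conflict.*

### 4.3 Agents with Their Own Objectives

Suppose that at each step agent $i$ supplies a concave objective $q^i(u)$ with $|q^i(u)-q^i(u')|\le L\|u-u'\|_{B(i,1)}$. The objectives may conflict and may change arbitrarily over time.

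**Proposition 1** *Under the hypotheses of Theorem 1, there are a compact convex set $Z^-\supseteq Z$ and a rule in which $u^i$ depends only on the states and objectives in $B(i,2r)$, with the following properties. For $x\in X(Z^-)$, the rule gives $b^i(x,u)\ge\varepsilon/2$ for all $i$, and $x^+\in X(Z^-)$ for all models. Moreover, whenever $(x,u^*)\in Z^-$,*
$$q^i(u)\ge\min_{j\in B(i,2r)}q^j(u^*)-32L\ell_r/r\qquad\text{for all }i.$$
*The last term can be dropped if $q^i$ depends only on $u^i$.*

Appendix A.4 contains the proof. For example, take $q^i(u)=-|u^i-\hat u^i|$, where $\hat u^i$ is proposed by an arbitrary learner. Then no constraint is violated during learning. The largest correction is no greater than that of any centralized filter that selects from $Z^-$.

## 5 Hard Instances

This section addresses three questions. **Q1**: Is the radius in (2) necessary? **Q2**: What changes when the matrices are known? **Q3**: Can the structural assumptions be dropped? Below, $c$ and $\varepsilon_0$ are positive absolute constants. A system *requires radius $r$* if no policy of smaller radius with delayed sharing is safe from all of $X(Z)$.

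**Main result**: The answer to Q1 is yes, even when stability is not demanded.

**Theorem 2** *Let $\varepsilon\le\varepsilon_0$. There are $N$-agent systems that satisfy Assumptions 1 and 2 with $L=3$, have an $\varepsilon$-safe set, and require radius:*

1. *$c\,\varepsilon^{-3/2}$, for any $N\ge\varepsilon^{-3/2}$, on a path with states and actions of dimension at most $9$;*
2. *$c\,\varepsilon^{-3/2}\log N$, for any $N\ge\varepsilon^{-3}$, on a graph of maximum degree three with states and actions of dimension $O(\sqrt N)$.*

Appendices B.1 and B.2 contain the proof. Agents along a chain hold planar vectors that must stay aligned. A centralized controller rotates them together. Without current global information, the ends of some chain drift apart by an angle of order $\sqrt\varepsilon$ per step on average, for order $1/\varepsilon$ steps. Each link absorbs an angle of only $O(\varepsilon)$.

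**Known matrices**: For Q2, a shared past removes the accumulation of errors.

**Theorem 3** *Suppose Assumptions 1 and 2 hold, $Z$ is $\varepsilon$-safe, and $\mathcal M=\{F\}\times\mathcal D$. If an integer $r$ satisfies $r\ge32(L/\varepsilon)\ell_r$, some policy of radius $2r$ with delayed sharing is safe from $X(Z)$. Conversely, for $\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon^{-2}$, such a system can require radius $c\,\varepsilon^{-1}\log N$, with $L=3$, maximum degree three, scalar states and actions of dimension at most three.*

**Role of the assumptions**: The answer to Q3 is no.

**Proposition 2** *If either the concavity of the signals or the form (1) of the dynamics is weakened to Lipschitz continuity, a path with a $\frac14$-safe set can require radius $N/2-1$.*

Appendices B.3 and B.4 contain these two proofs.

## 6 Conclusion and Limitations

For uncertain linear networks with convex constraints, centralized safety with a margin in the sense of Definition 1 implies local safety, local stabilizability and compatible local certificates. For fixed $L\ge3$, small $\varepsilon$ and $N\ge\varepsilon^{-3}$, the worst-case observation radius is $\Theta(\varepsilon^{-3/2}\log N)$. Memoryless policies attain it.

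Three limitations remain. First, the results concern information. We do not bound the size of the policies or the cost of learning them. Second, Proposition 1 gives a one-step max–min guarantee and does not establish convergence to a Nash equilibrium. Third, when degree and dimension are both fixed, our lower bound is of order $\varepsilon^{-3/2}+\varepsilon^{-1}\log N$, and we do not know whether the full product is needed.

## A Appendix for Local Safety and Stability

### A.1 Proof for Lemma 1

Each component of a blend is a convex combination, so $Z_h$ lies in the unit ball and is compact. Constant weightings give $Z\subseteq Z_h$. It suffices to prove the three claims for blends themselves, because they pass to limits by compactness.

*Claim 1.* Replace $a_i$ by $(\sqrt\lambda\,a_i,\sqrt{1-\lambda})$ and assign $0\in Z$ to the new index. This multiplies both the blend and its roughness by $\lambda$.

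*Claim 2.* Let $f$ be the outer weighting and $a^k$ the inner ones. The composite blend has the weighting $c_i=(f_i(k)a_i^k)_k$. For an edge $ij$,
$$\langle c_i,c_j\rangle=\sum_kf_i(k)f_j(k)\langle a_i^k,a_j^k\rangle\ge\langle f_i,f_j\rangle\Big(1-\frac h2\Big)\ge1-\frac g2-\frac h2 .$$
Hence $\|c_i-c_j\|_2^2\le g+h$. The case $g=0$ gives convexity.

*Claim 3.* Let $z=a\star z_k$ have roughness at most $h$, with all $\|z_k\|\le1$. On an edge $ij$, Cauchy–Schwarz gives $\sum_k|a_i(k)^2-a_j(k)^2|\le2\sqrt h$. Therefore
$$\Big\|z-\sum_ka_i(k)^2z_k\Big\|_{B(i,1)}\le2\sqrt h\qquad\text{for every }i.\tag{4}$$
Assumptions 1 and 2 then give
$$b^i(z)\ge\min_kb^i(z_k)-2L\sqrt h,\qquad Fz=a\star(Fz_k)+\xi\ \text{ with }\ \|\xi\|\le2L\sqrt h.\tag{5}$$
Now let $z_k\in Z$ and $\|e\|\le\varepsilon-2L\sqrt h$. Then $Fz+d+e$ is the blend of the states $Fz_k+d+e+\xi$, all of which lie in $X(Z)$. Completing each of them to a pair in $Z$ shows that $Fz+d+e\in X(Z_h)$. ∎

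### A.2 Proof for Lemma 2

Write $\ell=\ell_r$, so that $\ell\ge2$ and $4^\ell\ge\beta_r$. Put
$$s_i(k)=\big(1-\operatorname{dist}(i,k)/r\big)_+,\qquad\psi_i(k)=s_i(k)^\ell,\qquad f_i=\psi_i/\|\psi_i\|_2 .$$
We have $\|\psi_i\|_2^2\ge4^{-\ell}|B(i,r/2)|\ge16^{-\ell}|B(i,r)|$. Splitting the following sum according to whether $s_i(k)\ge\frac14$ gives
$$\sum_ks_i(k)^{2\ell-2}\le16\|\psi_i\|_2^2+16^{1-\ell}|B(i,r)|\le32\|\psi_i\|_2^2 .$$
For an edge $ij$, the mean value theorem gives $|\psi_i(k)-\psi_j(k)|\le(\ell/r)\max\{s_i(k),s_j(k)\}^{\ell-1}$. With $M=\max\{\|\psi_i\|_2,\|\psi_j\|_2\}$, it follows that $\|\psi_i-\psi_j\|_2\le8\ell M/r$. Finally,
$$\|f_i-f_j\|_2\le2\|\psi_i-\psi_j\|_2/M\le16\ell/r.\qquad∎$$

### A.3 Proof for Theorem 1

**Two nested sets.** Let $\eta=\varepsilon/(8L)\le\frac18$, $Z^+=Z_{\eta^2}$ and $Z^-=Z_{\eta^2/(1+\eta)}$. By (2), the weighting $f$ of Lemma 2 has roughness at most
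$$(0.04)^2(8\eta)^3\le\frac{\eta^3}{1+\eta}=\eta^2-\frac{\eta^2}{1+\eta}.$$
Lemma 1 gives three facts:

- **(F1)** $Z\subseteq Z^-\subseteq Z^+\subseteq(1+\eta)Z^-$.
- **(F2)** Every $f$-blend of elements of $Z^-$ lies in $Z^+$.
- **(F3)** $Z^+$ is $(3\varepsilon/4)$-safe. In particular, $\|Fz+d\|\le1$ and $\|Fz\|\le1$ for $z\in Z^+$ and $(F,d)\in\mathcal M$.

**Certificates.** For each agent $k$, let $K^k$ be the set of restrictions of $X(Z^-)$ to $B(k,r)$. It is compact and convex, contains the $\varepsilon$-ball, and lies in the unit ball. Choose a polytope $P^k$ with $K^k\subseteq P^k\subseteq(1+\eta)K^k$, and define
$$V^k(x)=\min\{v\ge0:\ x|_{B(k,r)}\in vP^k\}.$$
This function is sublinear and piecewise linear, and it satisfies the bounds in part 1. Also $X(Z)\subseteq X(Z^-)\subseteq\mathcal S$.

**Policy.** For each vertex of $P^k$, choose a pair in $(1+\eta)Z^-$ whose state restricts to that vertex. Triangulate the boundary of $P^k$ without new vertices, and extend this choice linearly on the cone over each simplex. This defines a continuous piecewise-linear map $\zeta_k(x)$ that depends only on $x|_{B(k,r)}$. Its state part agrees with $x$ on $B(k,r)$. By convexity,
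$$\zeta_k(x)\in(1+\eta)V^k(x)\,Z^-.$$
Since $f_i(k)>0$ implies $i\in B(k,r)$, the state part of $f\star\zeta_k(x)$ is exactly $x$. We may therefore define $\pi$ by
$$z=(x,\pi(x))=f\star\zeta_k(x).$$
This policy has radius $2r$. The set $Z^-$ is convex and contains $0$, so (F2) gives
$$\max_kV^k(x)\le v\quad\Longrightarrow\quad z=(1+\eta)v\,z'\ \text{ for some }z'\in Z^+.\tag{6}$$

**Safety.** Let $x\in\mathcal S$ and take $v=1$ in (6). Then $b^i(z)\ge3\varepsilon/4-L\eta\ge\varepsilon/2$. Moreover,
$$(1+\eta)x^+=(Fz'+d)+\big[\eta(Fz'+d)+\eta(1+\eta)Fz'\big].$$
By (F3), the bracket has norm at most $3\eta\le3\varepsilon/4$, so $(1+\eta)x^+\in X(Z^+)$. By (F1), $x^+\in X(Z^-)\subseteq\mathcal S$.

**Stability.** For $z'\in Z^+$, (F3) and (F1) give $(1+3\varepsilon/4)Fz'\in X(Z^+)\subseteq(1+\eta)X(Z^-)$. Thus, for $z=(1+\eta)vz'$,
$$V^i(Fz)\le\frac{(1+\eta)^2}{1+3\varepsilon/4}\,v\le\Big(1-\frac\varepsilon4\Big)v,\tag{7}$$
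where the last step uses $\eta\le\varepsilon/8$ and $\varepsilon\le1$.

The value $V^i(Fz)$ depends only on $z$ in $B(i,r+1)$, and hence only on those $\zeta_k(x)$ with $k\in B(i,2r)$. Replacing all other $\zeta_k(x)$ by $0$ shows that (7) holds with $v=\max_{k\in B(i,2r)}V^k(x)$. Subadditivity of $V^i$ and part 1 now give (3). Taking the maximum over $i$, iterating, and applying part 1 gives the ISS estimate. ∎

### A.4 Proof for Proposition 1

Take $Z^-$ from Appendix A.3. Among the pairs $(x_k,u_k)\in Z^-$ with $x_k=x$ on $B(k,r)$, agent $k$ selects one that maximizes $\min_{j\in B(k,r)}q^j(u_k)$, using a fixed tie-breaking rule. The feasible set is nonempty and compact. The network plays $z=(x,u)=f\star(x_k,u_k)$.

By (F2), $z\in Z^+$, so $b^i(z)\ge\varepsilon/2$. The point $(1+\eta)(Fz+d)$ is within $\eta$ of $Fz+d$, so it lies in $X(Z^+)$. By (F1), $x^+\in X(Z^-)$.

If $f_i(k)>0$, then $i\in B(k,r)\subseteq B(i,2r)$. Since $(x,u^*)$ is feasible for agent $k$, we get $q^i(u_k)\ge\min_{j\in B(i,2r)}q^j(u^*)$. Concavity and (4) give the claimed bound. If $q^i$ depends only on $u^i$, concavity alone suffices. ∎

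## B Appendix for Hard Instances

Auxiliary symbols in this appendix are independent of those in Appendix A.

### B.1 Two Label Games

A *label game* consists of a graph $\mathcal H$, a finite label set $\Lambda$, and a family of instances. An instance $I$ assigns a set $S_a\subseteq\Lambda$ to each vertex $a$, and designates a label $k_I\in\bigcap_aS_a$.

A *$\rho$-local rule* outputs at each vertex $a$ a probability vector $p_a$ supported on $S_a$, using only the sets within distance $\rho$ of $a$. The game is *$\rho$-hard* if every such rule has an instance on which the average of $\|p_a-p_b\|_1$ over the edges $ab$ is at least $\frac13$.

**Lemma 3** *(1). There is a $0$-hard game on a single edge with two labels. (2). For each $\rho\ge1$, there is a $\rho$-hard game with $n+1$ labels on a cubic graph with $n\le8\cdot4^\rho$ vertices, in which every ball of radius $\rho$ induces a tree.*

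**Proof.** (1). Take $S_b=\{1,2\}$ and $S_a=\{k_I\}$. The vector $p_b$ does not depend on the instance. Choose $k_I$ with $p_b(k_I)\le\frac12$.

(2). By Erdős & Sachs (1963), for every $g\ge3$ there is a cubic graph of girth at least $g$ with at most $2^{g+1}$ vertices. Take $g=2\rho+2$, so that balls of radius $\rho$ induce trees. An instance assigns the labels bijectively to $n+1$ roles. One label, $k_I$, is allowed everywhere. For each vertex $a$, one label $k_a$ is allowed exactly on the ball of radius $\rho$ around $a$.

Swapping $k_I$ and $k_a$ does not change the view of $a$. Under a uniformly random bijection, therefore, $\mathbb E\,p_a(k_I)=\mathbb E\,p_a(k_a)\le\frac12$. Some instance thus has $\sum_a\sum_{k\ne k_I}p_a(k)\ge n/2$.

For $k\ne k_I$ and $\theta\ge0$, the set $A=\{a:p_a(k)>\theta\}$ induces a forest. It has at least $3|A|-2|A|=|A|$ boundary edges. Integrating over $\theta$ gives $\sum_{ab}|p_a(k)-p_b(k)|\ge\sum_ap_a(k)$. Sum over $k\ne k_I$ and divide by the number of edges, $3n/2$. ∎

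### B.2 Proof for Theorem 2

Set
$$\kappa=3\varepsilon,\qquad\tau=10^{-3},\qquad\alpha=\sqrt\kappa,\qquad\lambda=4\kappa/\tau .$$
Throughout, $\varepsilon$ is sufficiently small and implied constants are absolute. From a $\rho$-hard game we build a system on which every policy of radius at most $(\rho+1)R$ fails, where $R=\Theta(\varepsilon^{-3/2})$ is fixed below.

**The network.** The vertices of $\mathcal H$ become *hubs*. Each edge $ab$ becomes a path $a,1,\dots,R,b$ with $R$ new *chain agents*.

- A chain agent has state $(w,m,\theta,s)\in\mathbb C\times\mathbb C^\Lambda\times\mathbb C\times\mathbb R$ and action $(v,y)\in\mathbb C^\Lambda\times\mathbb C$.
- A hub has state $c\in\mathbb R^D$ and action $p\in\mathbb R^\Lambda$.

Vectors indexed by $\Lambda$ carry the $\ell_1$ norm, $c$ carries the Euclidean norm, and tuples carry the maximum norm. Write $\mathbf 1_k$ for the unit vector of label $k$.

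For each nonempty $S\subseteq\Lambda$, fix a unit vector $\chi(S)\in\mathbb R^D$, with pairwise inner products at most $\frac12$. Normalized random sign vectors and Hoeffding's inequality show that $D=12|\Lambda|$ suffices. For two labels, $D=3$ suffices.

**The dynamics.** A model is specified by an instance $I$, a sign vector $\sigma_{ab}\in\{\pm1\}^\Lambda$ for each chain, and a complex number $\vartheta^j$ with $|\vartheta^j|\le1$ for each chain agent. It acts on each chain agent and hub by
$$w^+=(1-\lambda)\Big(w\cos\alpha+\mathrm i\sin\alpha\sum_k\sigma_{ab}(k)\big(m(k)+v(k)\big)\Big),$$
$$m^+=(w^+-\vartheta)\mathbf 1_{k_I},\qquad\theta^+=\vartheta,\qquad s^+=|\vartheta|,\qquad(c^a)^+=\chi(S_a).$$
This map is affine in $z$. Let $\mathcal M$ consist of these maps and their linear parts. Assumption 1 holds with $L=3$.

**The constraints.** Let $\Gamma$ be the convex hull of $0$ and all pairs $(\chi(S),\mathbf 1_k)$ with $k\in S$. We impose:

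- **(C1)** $|\sum_kv(k)-\theta|\le2\kappa$ and $\|v\|_1\le s+2\kappa$ at each chain agent.
- **(C2)** $|y-w|\le\tau$ at each chain agent, and $|y^j-y^{j+1}|\le\kappa$ for consecutive chain agents.
- **(C3)** $\operatorname{dist}((c,p),\Gamma)\le\tau$ at each hub.
- **(C4)** $\sum_k(|v(k)|-p(k))_+\le\tau$ for each hub and each adjacent chain agent.

Assign each constraint to one agent that it involves, and let $b^i$ be the smallest slack among those assigned to $i$. Assumption 2 holds.

**A centralized safe set.** Call a state–action pair *clean* if there are a label $k$ and complex numbers $\vartheta^j,\bar w_{ab}$ of modulus at most $1$ with the following properties. Every agent on the chain $ab$ has
$$|w-\bar w_{ab}|\le\tau/2,\quad m=(w-\vartheta)\mathbf 1_k,\quad\theta=\vartheta,\quad s=|\vartheta|,\quad v=\vartheta\mathbf 1_k,\quad y=\bar w_{ab}.$$
In addition, either every hub has $(c,p)=(\chi(S_a),\mathbf 1_k)$ for some $S_a\ni k$, or all hub variables and all $\vartheta^j$ vanish. Let $Z$ consist of the clean pairs with their states perturbed by at most $\kappa$.

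Then $0\in Z\subseteq\{\|z\|\le3\}$, and every constraint has slack at least $\kappa$ on $Z$. A clean pair has $m+v=w\mathbf 1_k$. Hence, from any pair in $Z$,
$$\big|w^+-(1-\lambda)e^{\mathrm i\alpha\sigma_{ab}(k)}\bar w_{ab}\big|\le(1-\lambda)(\tau/2+2\kappa)\le\tau/2 .$$
So under every model the next state is the state of a clean pair. After dividing all norms and all $b^i$ by $3$, which leaves $L$ unchanged, $Z$ is $\varepsilon$-safe. We keep the undivided norms below.

**What a safe action must do.** Call a state *exposed* if the hubs hold $\chi(S_a)$ for some instance, and each chain agent holds $(w,0,w,|w|)$ with $1-\tau\le|w|\le1$. Consider an action satisfying (C1)–(C4) at such a state.

At a chain agent, write $v(k)=(w/|w|)(\xi_k+\mathrm i\upsilon_k)$ with $\xi_k,\upsilon_k$ real, and put $\nu_k=|v(k)|$. By (C1),
$$\sum_k\xi_k\ge|w|-2\kappa,\qquad\sum_k\nu_k\le|w|+2\kappa,\qquad\text{so}\qquad\|\nu-\xi\|_1\le4\kappa.$$
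Since $\upsilon_k^2=(\nu_k-\xi_k)(\nu_k+\xi_k)$, Cauchy–Schwarz gives $\|\upsilon\|_1\le3\sqrt\kappa$. Put $q=\langle\sigma_{ab},\xi\rangle/|w|$ and $q'=\langle\sigma_{ab},\upsilon\rangle/|w|$. Then $|q|\le2$, $|q'|\le4\sqrt\kappa$, and
$$w^+/w=(1-\lambda)\,(\cos\alpha-q'\sin\alpha+\mathrm iq\sin\alpha).$$
The second factor has real part in $[1-5\kappa,1+4\kappa]$ and modulus at most $1+6\kappa$. Therefore
$$1-2\lambda\le|w^+/w|\le1,\qquad\arg(w^+/w)=\alpha q+O(\kappa).\tag{8}$$

At a hub $a$, (C3) provides a convex combination of the generators of $\Gamma$ within $\tau$ of $(\chi(S_a),p^a)$. Fix one as a function of $(S_a,p^a)$, and let $\mu$ be its total weight on the generators with set $S_a$. Taking the inner product with $\chi(S_a)$ gives $1-\tau\le\mu+(1-\mu)/2$, so $\mu\ge1-2\tau$. Conditioning on these generators yields a probability vector $\hat p_a$ supported on $S_a$ with $\|p^a-\hat p_a\|_1\le5\tau$.

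For a chain agent adjacent to $a$, (C4) gives $\sum_k(\nu_k-\hat p_a(k))_+\le6\tau$. Also $\sum_k\nu_k\ge1-2\tau$. Hence $\|\nu-\hat p_a\|_1\le14\tau$. Since $\|\xi/|w|-\nu\|_1\le3\tau$, the two ends of each chain satisfy
$$q^1-q^R\ge\langle\sigma_{ab},\hat p_a-\hat p_b\rangle-34\tau.\tag{9}$$

**The model sequence.** Suppose that a policy of radius at most $(\rho+1)R$ with delayed sharing is safe from $X(Z)$. Let $T=\lfloor\tau/(2\lambda)\rfloor=\Theta(1/\kappa)$. We maintain the following property for $t\le T$:

*The past and the values $w_t^j$ are fixed, and for every instance the corresponding exposed state can occur at time $t$.*

At $t=0$, take all $w^j=1$. These exposed states lie in $X(Z)$.

At time $t$, the policy must act safely on each of these states. Their chain states and their pasts coincide, and a hub sees only hubs within distance $\rho$ in $\mathcal H$. Thus $I\mapsto(\hat p_a)$ is a $\rho$-local rule. Let the state at time $t$ carry an instance on which the average of $\|\hat p_a-\hat p_b\|_1$ is at least $\frac13$.

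Next choose $\sigma_{ab}$ so that $\langle\sigma_{ab},\hat p_a-\hat p_b\rangle=\|\hat p_a-\hat p_b\|_1$. This determines every $w^j_{t+1}$. Choose $\vartheta^j=w^j_{t+1}$, which (8) permits. Then $m^+=0$ whichever instance is used next. For $t<T$, (8) also gives $|w^j_{t+1}|\ge(1-2\lambda)^T\ge1-\tau$, so the property persists.

**Winding.** Define $\phi^j_t=\sum_{t'<t}\arg(w^j_{t'+1}/w^j_{t'})$. By (8) and (9), the average of $\phi^1_t-\phi^R_t$ over chains increases at each step by at least
$$\alpha\big(\tfrac13-34\tau\big)-O(\kappa)\ge\alpha/4.$$
Some chain therefore satisfies
$$\phi_T^1-\phi_T^R\ge T\alpha/4\ge c_1\kappa^{-1/2}\tag{10}$$
for an absolute constant $c_1\in(0,1)$.

On the other hand, (C2) shows that $y_t^j$ has an argument $\psi_t^j$ within $2\tau$ of $\phi_t^j$. It also shows that $\psi_t^j-\psi_t^{j+1}$ is within $2\kappa$ of a multiple of $2\pi$. This difference starts with absolute value at most $4\tau$, and it changes by at most $8\tau+O(\alpha)<1$ per step. The multiple is therefore always zero. Summing along the chain gives
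$$\phi_T^1-\phi_T^R\le2\kappa R+4\tau .$$
For $R=\lfloor c_1\kappa^{-3/2}/4\rfloor$ and small $\varepsilon$, this contradicts (10).

**Counting agents.** The first game of Lemma 3 gives a path with $R+2\le\varepsilon^{-3/2}$ agents, whose states and actions have real dimension at most $9$.

For the second game, let $N\ge\varepsilon^{-3}$, so that $R\le\sqrt N$. Take $\rho=\lfloor\log_4(\sqrt N/24)\rfloor=\Theta(\log N)$. The network then has at most $3nR\le N$ agents, and all dimensions are $O(n)=O(\sqrt N)$.

To reach exactly $N$ agents, attach a path of idle agents with $x^+=0$ and $b\equiv1$. Attach it at an end in the first case and at a chain agent in the second. Existing distances are unchanged. ∎

### B.3 Proof for Theorem 3

**Upper bound.** The roughness $h$ of the weighting $f$ in Lemma 2 satisfies $2L\sqrt h\le\varepsilon$. Each agent $k$ maintains a global state $x_k\in X(Z)$ such that the true state is $x=f\star x_k$. Initially, it chooses any $x_k\in X(Z)$ that agrees with the initial state on $B(k,r)$.

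At each step, agent $k$ completes $x_k$ to a pair $z_k\in Z$, and the network plays $z=f\star z_k$. By (5), $b^i(z)\ge0$, and the residual
$$\delta=x^+-f\star(Fz_k)$$
lies in $\mathcal D+\{\|e\|\le\varepsilon\}$. From its observation and the past, agent $k$ knows $\delta$ on $B(k,r)$. It chooses $\delta_k$ in that same set, agreeing with $\delta$ on $B(k,r)$, and puts $x_k^+=Fz_k+\delta_k\in X(Z)$. Then $x^+=f\star x_k^+$, which completes the induction. With all choices made by fixed rules, this policy has radius $2r$ with delayed sharing.

**Lower bound.** Take the cubic graph of Lemma 3 and subdivide each edge by $R=\lfloor1/(10\varepsilon)\rfloor-1$ agents. All states are scalar, and $x^+=0$. Hub $a$ chooses one number $u^a_{ab}$ for each incident edge, and each chain agent chooses a number $y^j$. For each chain $a,1,\dots,R,b$ and each hub, impose
$$u^a_{ab}\ge x^a+y^1-1-2\varepsilon,\qquad u^b_{ab}\ge x^b-y^R-2\varepsilon,$$
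$$|y^j-y^{j+1}|\le2\varepsilon,\qquad\sum_bu^a_{ab}\le1+2\varepsilon .$$

Let $x$ be the indicator of a set $A$ of hubs that induces a forest. Charge every edge to one of its endpoints so that each hub in $A$ receives at most one charge. This is possible by rooting the forest and charging all other edges outside $A$. Set $y\equiv1$ on the chain $ab$ if it is charged to $a$, and $y\equiv0$ otherwise. A hub in $A$ plays $1$ on the edge charged to it, and all other hub actions are $0$. These pairs, together with all $(x,0)$ with $\|x\|\le\varepsilon$, form an $\varepsilon$-safe set under maximum norms.

Suppose a safe policy has radius at most $(\rho-1)R$. Consider the initial state in which every hub holds $1$ and every chain agent holds $0$. The agents involved in any one constraint see only hubs in one ball of radius $\rho$ of $\mathcal H$. Their views therefore agree with the indicator of that ball, which lies in $X(Z)$. So the policy satisfies every constraint at this state.

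Each edge then has $u^a_{ab}+u^b_{ab}\ge1-2\varepsilon(R+1)\ge0.8$. Summing over the $3n/2$ edges gives $1.2\,n\le(1+2\varepsilon)n$, a contradiction for small $\varepsilon$. Since $R\le\sqrt N$, we can choose $\rho$ and add idle agents as in Appendix B.2. ∎

### B.4 Proof for Proposition 2

Take a path with scalar states and actions, and $x^+=0$. For $i<N$, let $\gamma^i=x^iu^iu^{i+1}-|x^i|$, with all arguments clipped to $[-1,1]$, and let $\gamma^N=0$. Put $b^i=\frac12+\gamma^i$. The set
$$\{(x,0):\|x\|\le\tfrac14\}\ \cup\ \{(x,u)\in\{\pm1\}^{2N}:u^iu^{i+1}=x^i\text{ for all }i<N\}$$
is $\frac14$-safe. At $x\in\{\pm1\}^N$, every safe action satisfies $\operatorname{sign}(u^1u^N)=\prod_{i<N}x^i$. If the radius is below $N/2-1$, some factor is seen by neither endpoint. Flipping it gives a contradiction.

To keep the signals concave, give each agent a second state coordinate with the update $(\tilde x^i)^+=\gamma^i$, and use $b^i=\frac34+\tilde x^i$. Allowing $|\tilde x^i|\le\frac12$ in the set above keeps it $\frac14$-safe for these nonlinear dynamics. Safety at the next step forces the same sign identity. ∎
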